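# Exact Clustering in Doubling Metrics Using Gini Distance Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-sum clustering divides $n$ points into $K$ classes so as to minimize the sum of within-class distances. This paper gives a deterministic polynomial-time algorithm that solves it exactly, for every fixed $K$, in every metric of bounded doubling dimension. The proof uses the Gini distance covariance of a subsample to measure the gain from exchanging its labels. A second result concerns energy clustering, which maximizes Gini distance covariance itself and is an instance of kernel $K$-means. For fixed $K$, exact $K$-means on subsets of a Hilbert space with bounded doubling dimension takes quasi-polynomial time. Under the Exponential Time Hypothesis it has no polynomial-time algorithm, even for $K=2$. Both problems become NP-hard when equal class sizes are required.

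## 1 Introduction

Many clustering criteria depend only on distances within classes. With squared Euclidean distances in fixed dimension, optimal classes have boundaries of bounded algebraic degree, which can be enumerated. With ordinary distances, or in a reproducing kernel Hilbert space, the equation of a boundary may involve every data point. This paper asks whether low dimension still permits exact optimization.

### 1.1 Related Work

#### 1.1.1 Min-Sum Clustering

Sahni and Gonzalez [1] introduced the objective, whose exact version is equivalent to Max-$K$-Cut. Fernandez de la Vega et al. [2] gave an approximation scheme for fixed $K$ in arbitrary metrics. Naderi et al. [3] gave a quasi-polynomial approximation scheme in doubling metrics. Ageev et al. [4] proved NP-hardness for $K=2$ in Euclidean spaces of unbounded dimension.

Karpinski et al. [5] solved the two-class problem exactly on lines and trees, and left optimal partitions in higher dimensions open. We know of no published polynomial or quasi-polynomial exact algorithm for three classes, even in the plane.

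#### 1.1.2 Energy Clustering

Li and Rizzo [6] proposed clustering by energy distance under the name $K$-groups. França et al. [7] related it to kernel $K$-means. Both papers use local search. Inaba et al. [8] solved $K$-means in $\mathbb R^q$ in time $n^{O(Kq)}$, and Aloise et al. [9] proved NP-hardness for $K=2$ and unbounded $q$. Neither result settles the kernel case, where planar data can have feature vectors spanning $n-1$ dimensions.

### 1.2 An Overview of the Approach

Zhang et al. [10], following Dang et al. [11], express Gini distance covariance both as a weighted energy distance and as total minus within-class Gini variation. They use it to assess a given label. We apply it to subsamples of an unknown optimal label, where it limits how many points can be nearly indifferent between two classes. This yields three results.

- *Min-sum clustering.* For fixed $K$ and doubling dimension, all optimal clusterings can be listed in polynomial time (Theorem 3). No stability or aspect-ratio assumption is needed.
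- *Energy clustering and kernel $K$-means.* The optimum can be found in time $n^{O(\log^3 n)}$ (Theorem 7). Time $n^{o(\log n)}$ would contradict the Exponential Time Hypothesis, or ETH (Theorem 8).
- *Equal class sizes.* With this constraint, both problems are NP-hard in bounded doubling dimension (Theorem 9).

With three or more classes, errors on one class boundary disturb the other boundaries, possibly at very different scales. Sections 3.3 and 3.4 show that some boundary can always be improved.

### 1.3 Outline of the Paper

Section 2 derives the exchange inequality. Section 3 treats min-sum clustering, and Section 4 treats energy clustering. Section 5 covers arithmetic and size constraints. Section 6 concludes.

## 2 Gini Distance Covariance and Optimal Clusterings

### 2.1 Two Objectives

Let $(X,d)$ be a metric space with $n$ points, and write $d(A,B)=\sum_{x\in A}\sum_{y\in B}d(x,y)$. A labeling $\sigma:X\to\{1,\dots,K\}$, with $K\ge2$, has classes $X_k$ of sizes $n_k=np_k$. The empirical Gini mean differences are $\Delta=d(X,X)/n^2$ and $\Delta_k=d(X_k,X_k)/n_k^2$, with $\Delta_k=0$ for an empty class. The Gini distance covariance is $\mathrm{gCov}=\Delta-\sum_kp_k\Delta_k$.

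Min-sum clustering and energy clustering minimize, respectively,
$$W(\sigma)=\frac{n^2}{2}\sum_kp_k^2\Delta_k,\qquad G(\sigma)=\frac n2\sum_kp_k\Delta_k=\frac n2(\Delta-\mathrm{gCov}).$$

The space has *doubling dimension* at most $D$ if every subset is a union of $2^D$ sets of at most half its diameter [12]. We take $D\ge1$. Every norm on $\mathbb R^q$ has $D=O(q)$. By repeated halving, a ball of radius $ur$ with $u\ge1$ is covered by at most
$$\Lambda(u)=(4u)^D$$
sets of diameter at most $r$.

### 2.2 An Exchange Inequality

Fix a minimizer $\sigma$ of $W$. For labels $a\ne b$, put
$$\varphi(x)=\varphi_{ab}(x)=d(x,X_b)-d(x,X_a).$$

**Lemma 1.** *We have $\varphi\ge0$ on $X_a$ and $\varphi\le0$ on $X_b$. For all $A\subseteq X_a$ and $B\subseteq X_b$,*
$$\sum_{x\in A\cup B}|\varphi(x)|\ \ge\ 2d(A,B)-d(A,A)-d(B,B).\tag{1}$$

*Proof.* Moving $A$ to class $b$ and $B$ to class $a$ changes $W$ by
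$$\sum_A\varphi-\sum_B\varphi+d(A,A)+d(B,B)-2d(A,B).$$
This is nonnegative. Moving a single point gives the signs, and (1) follows. ∎

When $|A|=|B|=m$, the right side of (1) is $4m^2$ times the Gini distance covariance of the labeled subsample $A\cup B$. Unequal sizes let us control all distant scales at once.

**Lemma 2.** *Let $A$ consist of $m$ points from one of $X_a,X_b$, where $m$ is a positive multiple of $4$. Suppose $z\in X$, $\rho>0$ and $H\ge1$ satisfy $d(x,z)\le\rho$ and $|\varphi(x)|\le Hm\rho$ for all $x\in A$. If $r\ge32H\rho$, the other class has at most $7Hm\rho/r$ points $y$ with*
$$d(y,z)\ge r\quad\text{and}\quad|\varphi(y)|\le m\,d(y,z).$$

*Proof.* Let $B$ consist of at most $m/4$ such points, and put $S=\sum_{y\in B}d(y,z)$. The left side of (1) is at most $Hm^2\rho+mS$. By the triangle inequality, the right side is at least
$$2mS-2m|B|\rho-2m^2\rho-2|B|S\ \ge\ \tfrac32mS-\tfrac52m^2\rho .$$
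Hence $|B|r\le S\le7Hm\rho$, which gives $|B|<m/4$. There are therefore fewer than $m/4$ such points, and we may take $B$ to be all of them. ∎

## 3 Min-Sum Clustering

**Theorem 3.** *In a metric of doubling dimension at most $D$, all minimizers of $W$ can be listed deterministically with $n^{C(K,D)}$ arithmetic operations and comparisons, where $C(K,D)$ depends only on $K$ and $D$.*

### 3.1 States and Steps

A *state* consists of a labeling $\tau$, sets $C_1,\dots,C_K\subseteq X$, and a power of two $t$. It is *valid* if $X_k\subseteq C_k$ for every $k$ and the error set $E=\{x:\tau(x)\ne\sigma(x)\}$ has at most $t$ points. A *type* is an ordered pair $(a,b)$ of distinct labels. Define
$$V_{ab}=\{x\in C_b:\tau(x)=a\},\qquad E_{ab}=V_{ab}\cap X_b.$$
In a valid state, the sets $E_{ab}$ partition $E$.

For a constant $c>0$, three kinds of *step* preserve validity:

- A *halving* replaces $t$ by $t/2$ when $|E|\le t/2$.
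- An *exclusion* removes from $C_b$ at least $c(|V_{ab}|+t)$ points of $V_{ab}\setminus X_b$.
- A *correction* changes $\tau$ so that $|E|$ falls by at least $ct$.

The algorithm does not know $\sigma$, so it branches. An object is *listed* if it belongs to a list of constant length computed from the state in polynomial time. The algorithm tries every option at each choice below and records every resulting modification of the state.

Constants depend only on $K$ and $D$, and those denoted by Greek letters are powers of two. Only finitely many occur. We take $c$ small enough for all the steps below. We take a constant $t_0$ large enough that, for $t\ge t_0$, all prescribed cardinalities are positive multiples of $4$.

Until Section 3.5, fix a valid state with $t\ge t_0$ and $|E|>t/2$. Let $f=f_{ab}$ be defined like $\varphi$, but from $\tau$. Then $f$ is computable, and
$$\varphi(x)-f(x)=\sum_{y\in E}\omega_y\,d(x,y),\qquad|\omega_y|\le2.\tag{2}$$
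In particular, $\varphi-f$ is $2t$-Lipschitz.

Choose $\theta\le1/(8K^2)$ and $\mu_0\le1/(4\Lambda(400))$, and put $\varepsilon_i=\theta(\theta\mu_0)^i$. There are fewer than $K^2$ types. So for some $0\le i<K^2$, no $|E_{ab}|$ lies in $[\varepsilon_{i+1}t,\varepsilon_it)$. Set
$$\varepsilon=\varepsilon_i,\qquad\mu=\mu_0\varepsilon,\qquad\xi=\theta\mu=\varepsilon_{i+1},\qquad m=\mu t.$$
Call a type *large* if $|E_{ab}|\ge\varepsilon t$. A large type exists because $|E|>t/2$. Every other type has fewer than $\xi t$ errors. The index $i$ and the set of large types are listed.

### 3.2 Groups and Cores

Fix a large type and write $V=V_{ab}$. Let $N$ be the least power of two with $N\ge\max(|V|,t)$.

Given constants $\gamma,\beta\le1/4$, we use the greedy grouping known as quorum clustering [13]. While at least $\gamma N$ points of $V$ remain, find a smallest ball that is centered at a remaining point and contains at least $\gamma N$ remaining points. Remove $\gamma N$ of them as a *group*, whose radius is that of the ball.

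There are at most $1/\gamma$ groups, and their radii are positive and nondecreasing. They satisfy:

**(P)** A set of diameter at most $r$ contains fewer than $\gamma N$ points of $V$ outside the groups of radius at most $r$.

Otherwise another group of radius at most $r$ would have been formed.

The *core* of a group is obtained by sorting the group by $f$ and deleting its top $\beta\gamma N$ and bottom $\beta\gamma N$ points.

**Lemma 4.** *Either a step is listed, or $|\varphi|\le4ts$ on the core of every group, where $s$ is the radius of that group.*

*Proof.* If a top part misses $X_b$, removing it from $C_b$ is an exclusion. If a bottom part misses $X_a$, all its points are errors. Giving them their most frequent true label is then a correction.

Otherwise the top part contains a point $y$ with $\varphi(y)\le0$. A core point $x$ has $f(x)\le f(y)$ and $d(x,y)\le2s$, so (2) gives $\varphi(x)\le4ts$. The bottom part gives the lower bound in the same way. ∎

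### 3.3 Windows

For $z\in X$ and $r>0$, put $F=\{x\in V:d(x,z)\ge r\}$. Call $x\in F$ *steep* if $\varphi(x)>m\,d(x,z)$. The pair $(z,r)$ is a *window* for the type if:

1. $|\varphi(z)|\le tr$.
2. At most $\xi t$ points of $E_{ab}$ are farther than $2r/\xi$ from $z$.
3. Either $F$ has at least $N/4$ steep points, or $|F\cap X_b|$ exceeds the number of non-steep points of $F\cap X_a$ by at least $\xi t/4$.

**Lemma 5.** *For each large type, a step or a window is listed.*

*Proof.* Put $u=2^{16}/(\mu\xi)$, choose $\gamma_1\le1/(8\Lambda(2u))$, and let $N_0=32/\gamma_1$. In both cases below, we may assume the bound of Lemma 4.

**Case 1: $N\ge N_0t$.** Use $\gamma=\gamma_1$ and $\beta=1/4$. Let $s$ be the radius of the first group and $z$ its first core point. This core has at least $16t$ points, so at least $8t$ of them lie in $X_a$.

Apply Lemma 2 to $8t$ of these points, with $\rho=2s$, $H=1$ and outer radius $r_1=256s/\xi$. At most $\xi t/2$ points of $X_b$ satisfy
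$$d(x,z)\ge r_1\quad\text{and}\quad|\varphi(x)|\le8t\,d(x,z).\tag{3}$$

Consider the computable set
$$S=\{x\in V:\ f(x)-f(z)<-2t\,d(x,z)-4ts\}.$$
By (2) and $|\varphi(z)|\le4ts$, we have $\varphi<0$ on $S$. Thus all points of $S$ are errors. If $|S\cap E_{ab}|\ge\xi t/2$, relabeling $S$ as $b$ is a correction, so assume otherwise.

For $x\in E_{ab}\setminus S$, the same estimates give
$$|\varphi(x)|\le4t\,d(x,z)+8ts\le8t\max\{d(x,z),r_1\}.$$
Together with the count for (3), this shows that all but $\xi t$ points of $E_{ab}$ lie within $r_1$ of $z$ and have $|\varphi|\le8tr_1$. There are at least $(\varepsilon-\xi)t\ge m$ such points.

Apply Lemma 2 to $m$ of them, with $\rho=r_1$, $H=8/\mu$ and $r=32Hr_1=us$. At most $t$ points of $F\cap X_a$ are non-steep. Also, at most $t$ points of $F$ lie outside $X_a$. By (P) at scale $s/2$,
$$|V\setminus F|\le\Lambda(2u)\gamma_1N\le N/8.$$
Since $|V|>N/2$, at least $N/2-N/8-2t\ge N/4$ points are steep. Conditions 1 and 2 hold because $r\ge r_1\ge4s$.

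**Case 2: $N<N_0t$.** Choose $\gamma$ and $\beta$ with $\Lambda(4/\mu)\gamma N_0\le\mu/2$ and $2\beta N_0\le\mu/2$.

For the analysis only, take a smallest ball centered in $E_{ab}$ that contains at least $2m$ points of $E_{ab}$. Let $\rho>0$ be its radius. A set of diameter at most $\rho/2$ contains fewer than $2m$ points of $E_{ab}$. Hence
$$\text{every ball of radius }200\rho\text{ contains at most }2m\Lambda(400)\le\varepsilon t/2\text{ points of }E_{ab}.\tag{4}$$

By (P), at most $m/2$ points of $V$ in the chosen ball lie outside the groups of radius at most $\mu\rho/4$. At most $2\beta N\le m/2$ grouped points lie outside the cores. So the ball contains a set $A\subseteq E_{ab}$ of $m$ points, each in the core of a group of radius at most $\mu\rho/4$.

Let $z$ be the first core point of a group meeting $A$. This point is listed. We have $|\varphi|\le m\rho$ on $A\cup\{z\}$, and $A$ lies within $3\rho$ of $z$. By Lemma 2, for every $r\ge96\rho$,
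$$F\cap X_a\text{ has at most }21m\rho/r\text{ non-steep points.}\tag{5}$$

Sort $V$ by decreasing distance from $z$ and cut it into blocks of $\xi t/2$ points, the last possibly shorter. The number of blocks is bounded by a constant. Stop at the first block by which $\xi t/2$ points of $E_{ab}$ have appeared, and let $R$ be the least distance to $z$ in that block. Then $R$ is listed.

At least $\xi t/2$ points of $E_{ab}$ are at distance at least $R$ from $z$, and at most $\xi t$ are farther than $R$. Since $\xi\le\varepsilon/4$, (4) gives $R>200\rho$.

- If $R\ge128\rho/\xi$, take $r=R$. Then $|F\cap X_b|\ge\xi t/2$, while the bound in (5) is at most $\xi t/4$.
- Otherwise take $r=2^{-j}R\in[100\rho,200\rho)$. Since $1\le2^j\le2/\xi$, this radius is listed. By (4), $|F\cap X_b|\ge\varepsilon t/2$, while the bound in (5) is at most $\varepsilon t/4$.

Condition 3 holds either way. Conditions 1 and 2 follow from $m\rho\le tr$ and $R\le2r/\xi$. ∎

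### 3.4 Finding a Step

**Lemma 6.** *In a valid state with $t\ge t_0$ and $|E|>t/2$, an exclusion or a correction is listed.*

*Proof.* By Lemma 5, we may assume that every large type has a listed window. Choose the type $(a,b)$ whose window $(z,r)$ has the largest radius. Let $U$ be the union of the balls of radius $2r/\xi$ around all the window centers. By condition 2 and the bound on the other types, $|E\setminus U|\le K^2\xi t$.

Greedily choose a maximal set $\mathcal N\subseteq U$ with pairwise distances greater than $\xi r$. Then $|\mathcal N|\le K^2\Lambda(2/\xi^2)$. Assign each $y\in E\cap U$ to a point $p\in\mathcal N$ within distance $\xi r$. Let $\nu_p$ be the sum of the coefficients $\omega_y$ from (2) assigned to $p$.

Round $\nu_p$ to a nearest multiple $\hat\nu_p$ of $\xi t/|\mathcal N|$. Round $\varphi(z)$ to a nearest multiple $v$ of $\xi tr$. Since $|\nu_p|\le2t$ and $|\varphi(z)|\le tr$, the following function is listed:
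$$\hat\varphi(x)=v+f(x)-f(z)+\sum_{p\in\mathcal N}\hat\nu_p\,[d(x,p)-d(z,p)].$$
Its error as an estimate of $\varphi(x)$ has four sources:

- Rounding $\varphi(z)$ contributes at most $\xi tr$.
- Moving errors to $\mathcal N$ contributes at most $4\xi tr$.
- Rounding the $\nu_p$ contributes at most $\xi t\,d(x,z)$.
- Omitting $E\setminus U$ contributes at most $2K^2\xi t\,d(x,z)$.

Consequently, for $x\in F$,
$$|\hat\varphi(x)-\varphi(x)|\le(2K^2+6)\,\xi t\,d(x,z)\le\tfrac12m\,d(x,z).$$

Let $S=\{x\in F:\hat\varphi(x)>\frac12m\,d(x,z)\}$. This set contains every steep point. It misses $X_b$, because $\varphi>0$ on it.

Under the first alternative of condition 3, removing $S$ from $C_b$ is an exclusion. Under the second, relabel $F\setminus S$ as $b$. This repairs all of $F\cap X_b$ and creates errors only at non-steep points of $F\cap X_a$, so it is a correction. ∎

### 3.5 Running Time

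*Proof of Theorem 3.* Start with any $\tau$, with every $C_k=X$, and with $n\le t<2n$. This state is valid for every minimizer $\sigma$. While $t\ge t_0$, either a halving is possible or Lemma 6 supplies a step.

There are $O(\log n)$ halvings and at most $1/c$ corrections for each value of $t$. To count exclusions, consider
$$\Pi=\sum_{a\ne b}\ln(|V_{ab}|+t).$$
It is nonnegative and initially at most $K^2\ln(3n)$. A halving does not increase it. A correction changes at most $2t$ labels, since each changed point is an error before or after the change. It therefore increases $\Pi$ by at most $K^2\ln3$. An exclusion decreases $\Pi$ by at least $c$. Thus a valid state with $t<t_0$ is reached in $O(\log n)$ steps.

Explore the halving and all listed modifications to this depth, abandoning any branch whose construction is undefined. The search tree has constant degree, hence $n^{O(1)}$ nodes. At each node with $t<t_0$, generate all labelings that differ from $\tau$ at no more than $t_0$ points. Every minimizer appears among these $n^{O(1)}$ labelings. Evaluate $W$ and keep the best ones. ∎

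## 4 Energy Clustering and Kernel K-Means

Suppose $d(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a map $\Phi$ into a Hilbert space. Then $G$ is the $K$-means cost of $\Phi(X)$, the sum of squared distances to the class centroids. Such a map exists for Euclidean distance [14]. Taking the square root of a metric at most doubles its doubling dimension, so Theorem 7 covers energy clustering in every fixed dimension.

In this section, $X$ is a multiset in a Hilbert space, given by its squared distances.

### 4.1 An Upper Bound

**Theorem 7.** *For fixed $K$ and doubling dimension, an optimal $K$-means partition can be found deterministically in time $n^{O(\log^3n)}$.*

*Proof.* The problem is trivial unless there are more than $K$ distinct points. In that case an optimal labeling $\sigma$ has nonempty classes with distinct centroids $\bar x_k$. Let $R_k$ be the diameter of $X_k$.

*Exchange.* Move $A\subseteq X_a$ to class $b$, and recompute only the centroid of one class $k\in\{a,b\}$. Optimality gives
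$$\sum_{x\in A}\left(\|x-\bar x_b\|^2-\|x-\bar x_a\|^2\right)\ \ge\ \frac{\left\|\sum_{x\in A}(x-\bar x_k)\right\|^2}{n_k+|A|}.\tag{6}$$
This counterpart of (1) is a set version of Hartigan's criterion [15]. Taking $A=\{x\}$ and $k=b$ gives
$$\|x-\bar x_b\|-\|x-\bar x_a\|\ \ge\ \frac{\|x-\bar x_b\|}{2n}\ \ge\ \frac{\|\bar x_a-\bar x_b\|}{4n}>0.\tag{7}$$
Applying the first inequality to a point of $X_a$ farthest from $\bar x_a$ shows that $\|\bar x_a-\bar x_b\|\ge R_a/(4n)$. The same holds for $R_b$.

The left side of (7) is therefore at least $\max(R_a,R_b)/(16n^2)$. If both centroids are known to within $\max(R_a,R_b)/(40n^2)$, nearest-center labeling cannot confuse $a$ with $b$.

*Refinement.* Guess each $n_k$ and a diametral pair of each class. Maintain estimates with $\|\hat x_k-\bar x_k\|\le\delta_k$. Initially $\hat x_k$ is a guessed point of $X_k$, and $\delta_k$ is $R_k$ rounded up to a power of two, or $0$ if $R_k=0$. Call $k$ *finished* when $\delta_k\le R_k/(40n^2)$. After $O(\log n)$ halvings of the $\delta_k$, all classes are finished and the estimates determine $\sigma$.

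Choose an unfinished $k$ with the largest $\delta=\delta_k$. Let $\tau$ be the nearest-estimate labeling. Put $v_x=x-\hat x_k$ and $Q=\{x:\tau(x)=k,\ \|v_x\|>81\delta\}$. Then
$$n_k(\bar x_k-\hat x_k)=\sum_{x\in Q}v_x+\sum_{x\in Q\triangle X_k}\pm v_x.\tag{8}$$
We claim that $\sum_{Q\triangle X_k}\|v_x\|\le S$ for a computable $S=O(n_k\delta\log n)$.

Terms with $\|v_x\|\le81\delta$ come from $X_k$ and contribute at most $81n_k\delta$. Every other term has $\|x-\bar x_k\|>80\delta$ and $\{\sigma(x),\tau(x)\}=\{k,b\}$ for some $b\ne k$. Here $\delta_b\le\delta$, since otherwise $b$ is finished and the two labels cannot be confused. So the distances from $x$ to $\bar x_k$ and $\bar x_b$ differ by at most $2\delta$.

Divide these points into shells $\rho\le\|x-\bar x_k\|<2\rho$, where $\rho=80\delta\cdot2^i$ and $i\ge0$. Divide each shell into constantly many sets of diameter at most $\rho/2$ on which $(\sigma,\tau)$ is constant. For such a set of size $j\ge1$, (6) gives
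$$10\delta\rho j\ \ge\ \frac{j^2\rho^2}{4(n_k+j)},\qquad\text{hence}\qquad j\rho\le80n_k\delta.$$
Only $O(\log n)$ shells are occupied, and each contributes $O(n_k\delta)$. This proves the claim.

*Sparsification.* We use Maurey's sampling argument [16]. For each nonzero term in the last sum of (8), round $\|v_x\|$ up to a power of two $\ell_x$. Let a random vector equal $\pm2Sv_x/\ell_x$, with the sign from (8), with probability $\ell_x/(2S)$. Let it be zero otherwise. Its mean is that sum, and its norm is at most $2S$.

Some average of $s$ outcomes is therefore within $2S/\sqrt s$ of the sum. With $s=O(\log^2n)$, guessing the outcomes takes $O(\log^3n)$ bits and halves $\delta_k$. All rounds together use $O(\log^4n)$ bits. Try every guess and keep the best partition. ∎

### 4.2 A Lower Bound

ETH implies that 3-coloring of $N$-vertex graphs has no $2^{o(N)}$-time algorithm [17].

**Theorem 8.** *There is an absolute constant $D_0$ such that, under ETH, exact $2$-means on rational Euclidean inputs of doubling dimension at most $D_0$ has no $n^{o(\log n)}$-time algorithm.*

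*Proof.* We begin with the standard grouping of variables. Pad a graph to $L^2$ vertices, $L\ge2$, and split them into $L$ blocks of size $L$. Put $M=3^L+1$, and let $1,\dots,M-1$ index the colorings of a block. Set $n_0=LM$ and $\Omega=8n_0$.

*A quadratic problem.* For $1\le i\le L$ and $1\le j\le M$, introduce a sign $\sigma_{ij}$ and define
$$w_{ij}=\Omega(4^iM+j),\qquad h_{ij}=2w_{ij}\Big(\sum_{l>j}w_{il}-\sum_{l<j}w_{il}\Big).$$
Suppressing $i$, we have
$$\Big(\sum_j\sigma_jw_j\Big)^2+\sum_j\sigma_jh_j=\sum_jw_j^2+2\sum_{j<l}w_jw_l(\sigma_j\sigma_l+\sigma_j-\sigma_l).$$
The last bracket is $-3$ when $(\sigma_j,\sigma_l)=(-1,1)$ and is $1$ otherwise. Thus all nonincreasing sign sequences tie, and every other sequence loses at least $8\Omega^2$. A nonincreasing sequence with $k$ plus signs, $1\le k<M$, encodes coloring $k$.

Put $u_{ij}=w_{ij}e_i+p_{ij}$, where the $p_{ij}$ use new coordinates with entries in $\{0,\pm1\}$. There is one coordinate for each $i<i'$ and $1\le k,k'<M$. In that coordinate, $\sum\sigma_{ij}p_{ij}$ equals
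$$(\sigma_{ik}-\sigma_{i,k+1})\pm(\sigma_{i'k'}-\sigma_{i',k'+1}).$$
The sign is plus exactly when the two colorings are proper on the union of their blocks. Consider the integer
$$\Psi(\sigma)=\Big\|\sum\sigma_{ij}u_{ij}\Big\|^2+\sum\sigma_{ij}h_{ij}.$$

The new coordinates contribute at most $16n_0^2<8\Omega^2$, so a maximizer is nonincreasing in each block. Each pair of blocks then contributes at most $8M$ through these coordinates. Equality holds exactly when both blocks encode colorings and these are jointly proper. Hence $\max\Psi$ decides 3-colorability.

*Reduction to $2$-means.* Let $P=2^{O(L)}$ be an integer bounding $n_0$, $\sum\|u_{ij}\|$ and $\sum|h_{ij}|$. Put $T=CP^2$ for a large absolute integer $C$. With one more coordinate $e_0$, take the points
$$u_{ij}+\frac{h_{ij}}{4T^2}\,e_0$$
and $T^3$ copies of each of the two anchors $\pm e_0/T$.

By (7), an optimum keeps identical points together. Joining the anchors costs at least $2T$, while separating them can cost $O(P^2)$. An optimum therefore separates them. Label each class by the sign of its anchor.

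Put $Z=\sum x$, $Z_\sigma=\sum\sigma(x)x$ and $s=\frac1n\sum\sigma(x)$. Then $\|Z\|=O(P)$, $s=O(P/T^3)$, and $\|Z_\sigma\|^2=4T^4+\Psi(\sigma)+O(P^2/T^4)$. The centroid formula gives
$$n\Big(\sum\|x\|^2-\mathrm{cost}\Big)=\frac{\|Z\|^2+\|Z_\sigma\|^2-2s\langle Z,Z_\sigma\rangle}{1-s^2}=\|Z\|^2+4T^4+\Psi(\sigma)+O(P^2/T).$$
For large $C$, the error is below $1/2$ in absolute value. An optimal partition thus maximizes $\Psi$.

*Dimension and size.* The map $w_{ij}e_i\mapsto w_{ij}$ embeds these vectors in the line with constant distortion. They are at least $\Omega$ apart, and the remaining coordinates move each by at most $\sqrt{2n_0}+1\le\Omega/4$. The doubling dimension is therefore bounded, and two more locations keep it bounded.

Finally, $n=2^{O(L)}$. An $n^{o(\log n)}$-time algorithm would decide 3-colorability in time $2^{o(L^2)}$. ∎

## 5 An Algorithmic View

The algorithm of Theorem 3 only compares linear combinations of distances with rational coefficients of polynomial bit length. It runs in polynomial time on a Turing machine for rational metrics, including rational points in $\ell_1^q$ and $\ell_\infty^q$ for fixed $q$.

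For Euclidean distances, exact comparison involves sums of square roots. Theorems 3 and 7 then hold in the real RAM model. On a Turing machine, one may instead round distances up to multiples of any $\eta$ below the minimum distance. This preserves the triangle inequality and at most doubles $D$. It gives a min-sum solution with additive error at most $n^2\eta$, in time polynomial in the input length and $\log(1/\eta)$.

Both algorithms use exchanges that alter class sizes. That freedom cannot be removed.

**Theorem 9.** *Minimizing $W$ or $G$ over partitions into two equal classes is NP-hard, even for metrics of bounded doubling dimension that are squared Hilbert distances.*

*Proof.* Given a graph on $\{1,\dots,n\}$ with adjacency matrix $A$, set
$$d(i,j)=n4^i+n4^j-A_{ij}\qquad(i\ne j).$$
This is a metric. It is within a constant factor of $n|4^i-4^j|$, so it is doubling. It is also the squared distance of the diagonally dominant Gram matrix $\operatorname{diag}(n4^i)+A/2$.

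For equal classes, $G=2W/n$, and $W$ is a constant plus the number of edges between the classes. Minimizing this number is the NP-hard minimum bisection problem [18]. ∎

## 6 Conclusions

For a fixed number of classes and bounded doubling dimension, min-sum clustering is exactly solvable in polynomial time. Kernel $K$-means, with dimension measured in feature space, is solvable in quasi-polynomial time and, under ETH, not in polynomial time. The results have three limitations:

- The exponent $C(K,D)$ is very large, so Theorem 3 is not a practical method.
- A gap remains between the exponents $\log n$ and $\log^3n$ in Section 4.
- Theorem 8 concerns general kernels. It leaves open whether energy clustering with Euclidean distance in fixed dimension takes polynomial time.
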